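\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}

\title{Exact Rates of On-Policy Softmax Policy Gradient\\ Without Unique Optimal Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical policy gradient methods weight states by undiscounted visitation frequencies, whereas the true gradient uses discounted ones. For tabular softmax policies, Wang, Zhou, He and Duan found the exact coefficient of the $1/t$ objective error under both weightings, assuming a unique optimal action at every state. We study the problem without that assumption. For the normalized exact update, we obtain the exact leading term from every initialization and for every constant stepsize: a state with $m$ suboptimal actions, at which the limiting policy uses $r$ actions, contributes $rm/(r+m)$. For the biased update, the error is always of order $1/t$, and a weighted form of the same formula holds whenever the ratio of the two state distributions converges. If every state has a suboptimal action, this convergence is automatic for discount factors close to one, and $r=1$ for almost every initialization. Some condition on the biased update is necessary. For every discount factor in $(0,1)$ we give a ten-state MDP on which, from almost every initialization, neither the biased policy nor its scaled error converges, although the scaled error of the exact update does.
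\end{abstract}

\section{Introduction}

\subsection{Problem Description and Motivation}
The gradient of a discounted return is an average over the discounted state distribution. Most on-policy implementations average over the undiscounted distribution instead \citep{Thomas14,NT20}. With tabular softmax policies, both updates drive the objective error to zero, so the cost of the mismatch has to be read from the speed of convergence. \citet[Theorem~2]{WZHD25} showed that both errors have the form $C/t+o(1/t)$ and computed the two constants.

Their theorem requires a unique optimal action at each state. This fails in familiar problems, such as navigation with two shortest routes, and the assumption matters. With ties, convergence of the values no longer forces the policy or the state distributions to converge. The advantages of tied actions can be of order $1/t$, which is not summable, so the policy can keep moving among the optimal policies. That motion changes how often each state is updated, which in turn changes the advantages. This paper determines the effect of this feedback on the rate.

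\subsection{Related work}
\citet{AKLM21} proved global convergence of softmax policy gradient, and \citet{Mei20} obtained the order $1/t$. \citet{LLW24} proved upper and lower bounds of this order for the true gradient, allowing ties and any constant stepsize, with constants that do not match. For general state weights, \citet{LT21} proved convergence of the values and, assuming a unique optimal policy, an $O(1/t)$ bound. The closest result is that of \citet{WZHD25}, whose setting we adopt. We know of no earlier exact coefficient for MDPs with ties.

Ties have been treated for related dynamics. \citet{Rob25} prove that stochastic REINFORCE approaches optimality without assuming distinct mean rewards. \citet{LW26} prove policy convergence for policy mirror descent through summability of the value errors, a property that fails here. \citet{DJK26} prove that gradient trajectories of definable functions do not oscillate, which implies policy convergence for the continuous-time flow of the true gradient. Their theorem concerns flows rather than iterates and gives no rate, and the biased direction is in general not a gradient \citep{NT20}. We do not use it.

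Several of our tools are borrowed. Subtracting a drift proportional to $\log t$ from the parameters is the device of \citet{Sou18}. We pass from iterates to a differential equation with the theory of \citet{Ben99}. Our Lyapunov function combines Volterra's function \citep{HS98} with the convex geometry of occupancy measures (see, e.g., \citealp{MM22}). Lemma~\ref{lem:unstable} is a saddle-avoidance statement of the type proved by \citet{PPW19}. The counterexample is modeled on cycling in games of matching-pennies type \citep{GH95}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Exact rates with ties.} Theorem~\ref{thm:exact} removes the uniqueness assumption for the normalized exact update and puts nothing in its place. For the biased update, Theorem~\ref{thm:biased} gives an unconditional upper bound, which is attained, and the exact leading term whenever the mismatch ratio converges. Together they contain Theorem~2 of \citet{WZHD25}.
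\item \textbf{Policy convergence and generic coefficients.} When every state has a suboptimal action, Theorem~\ref{thm:generic} shows that the policy converges under the exact update, and under the biased update for discount factors near one. The limit is deterministic for almost every initialization.
\item \textbf{Oscillation caused by the mismatch.} Theorem~\ref{thm:cycle} shows that the biased update may have no leading coefficient at all, for almost every initialization and every stepsize.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\section{Background}\label{sec:background}

\subsection{Policy gradient methods}
\textbf{Markov decision processes:} We work with a finite MDP with action set $\cA$, kernel $\mathbb P$, reward $R$ and discount factor $\gamma\in[0,1)$. It is either continuing or episodic. In the episodic case it has an absorbing terminal state with zero reward. Throughout, $\cS$ is the set of \emph{nonterminal} states, and the initial distribution $d_0$ is a strictly positive probability vector on $\cS$. For a policy $\pi\in\Pi=\prod_{s\in\cS}\Delta(\cA)$, we write $P^\pi$ for its transition matrix restricted to $\cS$, and $V^\pi,Q^\pi,A^\pi$ for its value, action-value and advantage functions. The objective is $J(\pi)=\sum_s d_0(s)V^\pi(s)$, with maximum $J^*$.

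\textbf{Optimal actions:} Put $\delta_{s,a}=V^*(s)-Q^*(s,a)$ and
\[
\cA^*(s)=\{a:\delta_{s,a}=0\},\qquad m_s=|\cA|-|\cA^*(s)|,\qquad \cS_+=\{s:m_s\ge1\}.
\]
Let $\cI=\{(s,a):\delta_{s,a}>0\}$, and let $\Pi^*$ be the set of optimal policies, that is, those vanishing on $\cI$. We assume $\cI\neq\emptyset$, since otherwise the error is identically zero.

\subsection{Distribution mismatch}
Define
\[
\mu_{\pi,\gamma}^\top=d_0^\top(I-\gamma P^\pi)^{-1},\qquad
\kappa_\pi=\sum_{s\in\cS}\mu_{\pi,\gamma}(s),\qquad
d_{\pi,\gamma}=\mu_{\pi,\gamma}/\kappa_\pi .
\]
Then $1\le\kappa_\pi\le1/(1-\gamma)$, and $\kappa_\pi=1/(1-\gamma)$ in continuing MDPs. The undiscounted distribution $d_\pi$ is the stationary distribution of $P^\pi$ in continuing MDPs. In episodic MDPs it is the normalization of $d_0^\top(I-P^\pi)^{-1}$.

Let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and $\pi_t=\pi_{\theta_t}$. For a constant stepsize $\eta>0$ we study
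\begin{equation}\label{eq:update}
\theta_{t+1,s,a}=\theta_{t,s,a}+\eta\,w_{\pi_t}(s)\,\pi_t(a|s)\,A^{\pi_t}(s,a).
\end{equation}
The choice $w_\pi=d_{\pi,\gamma}$ is the \emph{normalized exact} update, and $w_\pi=d_\pi$ is the \emph{biased} update. The objective error is $E_t=J^*-J(\pi_t)$.

\section{Main results}\label{sec:main}
The two structural assumptions of \citet{WZHD25} are in force throughout.

\begin{assumption}[Absorption]\label{as:ep}
An episodic MDP terminates with probability one, whatever the stationary policy and the starting state.
\end{assumption}
\begin{assumption}[Ergodicity]\label{as:cont}
In a continuing MDP, every $\pi\in\Pi$ induces an irreducible aperiodic chain.
\end{assumption}

\subsection{Exact rates without uniqueness}\label{sec:rates}

\begin{theorem}[Normalized exact update]\label{thm:exact}
Run the normalized exact update from any $\theta_0$ with any $\eta>0$. Then $\pi_t(\cdot|s)$ converges for every $s\in\cS_+$. If $r_s$ is the number of actions in the support of its limit, then
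\begin{equation}\label{eq:exact}
E_t=\frac{\kappa_{\pi_t}}{\eta t}\Bigl(\sum_{s\in\cS_+}\frac{r_sm_s}{r_s+m_s}+o(1)\Bigr).
\end{equation}
In particular, $tE_t$ converges if the MDP is continuing or if $\cS_+=\cS$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

\begin{theorem}[Biased update]\label{thm:biased}
Run the biased update from any $\theta_0$ with any $\eta>0$.
\begin{enumerate}
\item[(i)] Without further assumptions,
\begin{equation}\label{eq:bound}
0<\liminf_{t\to\infty}tE_t\le\limsup_{t\to\infty}tE_t\le
\max_{p\in\Pi^*}\frac{\kappa_p}{\eta}\sum_{s\in\cS_+}\frac{m_s(|\cA|-m_s)}{|\cA|}\,\frac{d_{p,\gamma}(s)}{d_p(s)} .
\end{equation}
\item[(ii)] Suppose that $d_{\pi_t,\gamma}(s)/d_{\pi_t}(s)$ has a limit $\Lambda(s)$ for every $s\in\cS$. Then $\pi_t(\cdot|s)$ converges for every $s\in\cS_+$. With $r_s$ the support size of its limit,
\begin{equation}\label{eq:biased}
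E_t=\frac{\kappa_{\pi_t}}{\eta t}\Bigl(\sum_{s\in\cS_+}\frac{r_sm_s}{r_s+m_s}\,\Lambda(s)+o(1)\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

The hypothesis of (ii) holds whenever $\pi_t$ converges. It also holds whenever $d_{p,\gamma}/d_p$ is constant on $\Pi^*$, for instance when tied actions have the same transition law. With unique optimal actions, $\Pi^*$ is a single point, $r_s=1$ and $m_s=|\cA|-1$. Formulas \eqref{eq:exact} and \eqref{eq:biased} then reduce to Theorem~2 of \citet{WZHD25}.

\subsection{Policy convergence and generic coefficients}\label{sec:generic}
The next result verifies the hypothesis of Theorem~\ref{thm:biased}(ii) when the mismatch is small. It also identifies the numbers $r_s$ for typical initializations.

\begin{theorem}[Generic coefficients]\label{thm:generic}
There is $\gamma_0<1$, depending only on $\mathbb P$ and $d_0$, with the following property. Suppose that $\cS_+=\cS$, and let $\eta>0$. Run either the normalized exact update with any $\gamma\in[0,1)$, or the biased update with $\gamma\in[\gamma_0,1)$.
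\begin{enumerate}
\item[(i)] For every $\theta_0$, the policies converge to some $\pi_\infty\in\Pi^*$, and
\[
\lim_{t\to\infty}tE_t=\frac{\kappa_{\pi_\infty}}{\eta}\sum_{s\in\cS}\frac{r_sm_s}{r_s+m_s}\,\frac{d_{\pi_\infty,\gamma}(s)}{w_{\pi_\infty}(s)},
\qquad r_s=|\operatorname{supp}\pi_\infty(\cdot|s)| .
\]
\item[(ii)] For Lebesgue almost every $\theta_0$, the limit $\pi_\infty$ is deterministic, so $r_s=1$ for all $s$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\begin{corollary}[Comparison of the two updates]\label{cor:compare}
Let $\cS_+=\cS$ and $\gamma\in[\gamma_0,1)$. Let $E^{\rm b}_t,E^{\rm e}_t$ be the errors, and $\pi^{\rm b},\pi^{\rm e}$ the limiting policies, of the biased and normalized exact updates with the same stepsize. For almost every $\theta_0$,
\[
\lim_{t\to\infty}\frac{E^{\rm b}_t}{E^{\rm e}_t}
=\frac{\kappa_{\pi^{\rm b}}}{\kappa_{\pi^{\rm e}}}\,
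\Bigl(\sum_s\frac{m_s}{m_s+1}\Bigr)^{-1}
\sum_s\frac{m_s}{m_s+1}\,\frac{d_{\pi^{\rm b},\gamma}(s)}{d_{\pi^{\rm b}}(s)} .
\]
\end{corollary}
\begin{proof}Divide the two limits given by Theorem~\ref{thm:generic}.\end{proof}

\begin{remark}[Which policy is selected]
In Theorem~\ref{thm:generic}(i), put $\Lambda=d_{\pi_\infty,\gamma}/w_{\pi_\infty}$. The proof of Lemma~\ref{lem:face} shows that, among policies with the same support, $\pi_\infty$ is the unique maximizer of
\[
\sum_s\frac{\Lambda(s)\,m_s}{r_s+m_s}\sum_{b:\,\pi_\infty(b|s)>0}\log\bigl(\mu_{\pi,\gamma}(s)\pi(b|s)\bigr).
\]
The exact update has $\Lambda\equiv1$, so it has only finitely many possible limits.
\end{remark}

\subsection{Oscillation under distribution mismatch}\label{sec:cycle}
Theorem~\ref{thm:exact} has no unconditional analogue for the biased update.

\begin{theorem}[No leading coefficient]\label{thm:cycle}
For every $\gamma\in(0,1)$ there are an episodic MDP and a continuing MDP, each with $|\cS|=10$, $|\cA|=2$ and $\kappa_\pi$ equal to a constant $\kappa$, on which the following holds for every $\eta>0$.
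\begin{enumerate}
\item[(i)] Under the normalized exact update, $tE_t\to2\kappa/\eta$ for every $\theta_0$.
\item[(ii)] Under the biased update, for almost every $\theta_0$, the policies $\pi_t$ do not converge and $\liminf_t tE_t<\limsup_t tE_t$.
\end{enumerate}
\end{theorem}
\begin{proof}The MDPs are defined in Section~\ref{sec:mdp} and analyzed in Appendix~\ref{app:cycle}.\end{proof}

\section{Examples}\label{sec:examples}

\subsection{One state}
Take a continuing MDP with one state, $k$ optimal actions and $m\ge1$ suboptimal actions. The two updates coincide. From $\theta_0=0$ the optimal logits remain equal, so $r=k$ and $\eta(1-\gamma)tE_t\to km/(k+m)$. This attains the upper bound in \eqref{eq:bound}. From almost every $\theta_0$ the limit is $m/(m+1)$. For $k=m=2$ these values are $1$ and $2/3$, whereas the formula for unique optimal actions would give $3/4$.

\subsection{An MDP on which the biased update cycles}\label{sec:mdp}
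Let $\cA=\{+1,-1\}$. There are two choice states $\mathsf c_1,\mathsf c_2$, four relay states $\mathsf r_{k,\sigma}$ and four cost states $\mathsf b_{k,\sigma}$, where $k\in\{1,2\}$ and $\sigma=\pm1$. The distribution $d_0$ is uniform. Put
\[
\mathsf S=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \mathsf M=\mathsf S-\gamma I,\qquad \mathsf N=I-\mathsf S,
\]
and let
\[
\mathbb P(\mathsf b_{k,\sigma}\mid \mathsf c_j,a)=\frac{1+a\sigma \mathsf M_{kj}}8,\qquad
\mathbb P(\mathsf r_{k,\sigma}\mid \mathsf c_j,a)=\frac{1+a\sigma \mathsf N_{kj}}8 .
\]
Both actions lead from $\mathsf r_{k,\sigma}$ to $\mathsf b_{k,\sigma}$. After a cost state, the episodic MDP terminates and the continuing MDP draws its next state from $d_0$. Action $-1$ at a cost state has reward $-1$, and all other rewards are zero. Assumptions~\ref{as:ep} and~\ref{as:cont} hold in the respective cases, and $\cS_+$ consists of the cost states.

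The construction rests on the identities
\begin{equation}\label{eq:MN}
\mathsf M+\mathsf N=(1-\gamma)I,\qquad \mathsf M+\gamma\mathsf N=(1-\gamma)\mathsf S .
\end{equation}
By the first, each choice state controls how often its own pair of cost states is updated. By the second, its discounted payoff depends on the errors at the other pair. One choice state comes to prefer matching the other, and the other prefers to differ.

\section{Conclusion}\label{sec:conclusion}
Ties change the exact $1/t$ coefficient of softmax policy gradient in an explicit way. They also expose an effect of distribution mismatch that uniqueness hides: the biased update can cycle among optimal policies and have no coefficient at all.

Two questions remain open. First, we do not prove that the exact iterates converge at states where all actions are optimal, which is why \eqref{eq:exact} contains $\kappa_{\pi_t}$ rather than its limit. Second, the MDPs of Theorem~\ref{thm:cycle} contain such states, so they do not decide whether the threshold $\gamma_0$ in Theorem~\ref{thm:generic} is needed. Our proof gives no explicit value for it.

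\appendix

\section{Auxiliary lemmas}\label{app:aux}
A vector indexed by $\cS\times\cA$ splits into \emph{blocks}, one for each state. A vector indexed by $\cS$ acts on it by blockwise multiplication. We call a constant \emph{uniform} if it depends only on $\mathbb P$ and $d_0$. The terms $O(\cdot)$ and $o(1)$ need not be uniform.

Let $\nu_\pi=\mu_{\pi,\gamma}$ in episodic MDPs and $\nu_\pi=(1-\gamma)\mu_{\pi,\gamma}$ in continuing MDPs.

\begin{lemma}[Regularity up to $\gamma=1$]\label{lem:reg}
The map $(\pi,\gamma)\mapsto\nu_\pi$ extends to a positive rational function without poles on $\Pi\times[0,1]$, and $\nu_\pi$ is proportional to $d_\pi$ at $\gamma=1$. For each $\gamma\in[0,1]$, the map $\pi\mapsto q$, $q(s,a)=\nu_\pi(s)\pi(a|s)$, is a diffeomorphism from the policies with a given support onto a relatively open convex set.
\end{lemma}
\begin{proof}
In the episodic case, $\nu_\pi^\top(I-\gamma P^\pi)=d_0^\top$ and $P^\pi$ has spectral radius below one. In the continuing case, $\nu_\pi^\top(I-\gamma(P^\pi-\mathbf 1d_0^\top))=d_0^\top$. The eigenvalues of $P^\pi-\mathbf 1d_0^\top$ are those of $P^\pi$, with the simple eigenvalue $1$ replaced by $0$. So both systems are nonsingular for $\gamma\in[0,1]$. Their solutions are positive for $\gamma<1$, and are positive multiples of $d_\pi>0$ at $\gamma=1$.

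Since $\nu_\pi(s)=\sum_aq(s,a)$, both systems are linear equations in $q$. Conversely, let $q\ge0$ be a solution with the given support, and put $\pi(a|s)=q(s,a)/\sum_bq(s,b)$. Nonsingularity gives $\nu_\pi(s)=\sum_bq(s,b)$, so this is a smooth inverse.
\end{proof}

Put $\rho_\pi=w_\pi/d_{\pi,\gamma}$. For $i=(s,a)\in\cI$, let $n_i(\pi)=-\nabla_\theta\log(\nu_\pi(s)\pi(a|s))$. Each block of $n_i$ sums to zero, and the chain rule gives
\begin{equation}\label{eq:n}
n_i(\pi)_{s',b}=-\mathbf 1\{(s',b)=i\}+\pi(b|s')\,f_{i,s',b}(\pi,\gamma),
\end{equation}
where $f$ is rational without poles on $\Pi\times[0,1]$. This formula defines $n_i$ on all of $\Pi$. By compactness there is a uniform $K\ge1$ such that, for all policies and all $\gamma\in[0,1]$,
\begin{equation}\label{eq:K}
K^{-1}\le\rho_\pi(s)\le K,\qquad \nu_\pi(s)\le K\nu_{\pi'}(s),\qquad |f_{i,s',b}|\le K .
\end{equation}
The weights $w_\pi(s)$ are also bounded away from zero, which is the hypothesis behind the following known result.

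\begin{lemma}[{\citealp[Theorem~2]{LT21}; \citealp[Theorem~1 and the proof of Theorem~2]{WZHD25}}]\label{lem:global}
For both updates, every $\theta_0$ and every $\eta>0$, we have $E_t\to0$. No uniqueness assumption is needed.
\end{lemma}

A nonempty compact invariant set $\Omega$ of a flow $\phi$ is \emph{internally chain transitive} (ICT) if, for all $x,y\in\Omega$ and $\epsilon,\tau_*>0$, there are points $x=x_0,\dots,x_n=y$ in $\Omega$, $n\ge1$, and times $\tau_j\ge\tau_*$ with $|\phi_{\tau_j}(x_j)-x_{j+1}|<\epsilon$. ICT sets are connected.

\begin{lemma}[Standard facts on flows]\label{lem:ict}
Let $F$ be a smooth vector field defined near a compact set $\mathcal K$.
\begin{enumerate}
\item[(a)] Suppose that $X_t\in\mathcal K$ and $X_{t+1}-X_t=h_t(F(X_t)+o(1))$, where $0<h_t\to0$ and $\sum_t h_t=\infty$. Then the set of limit points of $(X_t)$ is ICT.
\item[(b)] Let $\Omega$ be ICT, let $\Omega_0\subset\Omega$ be compact and invariant, and let $W:\Omega\to\mathbb R$ be continuous. Suppose that $W(\Omega_0)$ is finite and that $W$ strictly decreases along orbits outside $\Omega_0$. Then $\Omega=\Omega_0$ and $W$ is constant.
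\item[(c)] Suppose that $F_n\to F$ in $C^1$ near $\mathcal K$, that $\Omega_n\subset\mathcal K$ is ICT for $F_n$, and that $\Omega_n\to\Omega$ in Hausdorff distance. Then $\Omega$ is ICT for $F$.
\item[(d)] If a matrix $\mathsf D$ has no eigenvalue on the imaginary axis, there is a symmetric $\mathsf H$, positive definite on the unstable subspace of $\mathsf D$, with $\mathsf H\mathsf D+\mathsf D^\top\mathsf H\succ0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is \citet[Proposition~4.1 and Theorem~5.7]{Ben99}, and (b) is Proposition~6.4 there. For (c), orbits converge uniformly on bounded time intervals, so $\Omega$ is invariant. Subdivide a chain in $\Omega_n$ so that all its times lie in $[\tau_*,2\tau_*]$, and move its nodes to nearby points of $\Omega$. The result is a chain for $F$ whose jumps are larger by at most $o(1)$. For (d), solve the Lyapunov equation separately on the stable and unstable subspaces.
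\end{proof}

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}
We first show that the rescaled iterates follow a differential equation in logarithmic time and stay in a compact set. We then find the ICT sets of that equation when $\rho$ is constant. Both updates are treated together.

\subsection{The order of the error}
The performance difference identity reads
\[
E(\pi):=J^*-J(\pi)=\sum_{i\in\cI}e_i,\qquad e_{(s,a)}=\delta_{s,a}\,\mu_{\pi,\gamma}(s)\,\pi(a|s).
\]
Thus $\nabla_\theta J=\sum_ie_in_i$, and by the policy gradient theorem \eqref{eq:update} becomes
\begin{equation}\label{eq:step}
\theta_{t+1}-\theta_t=\frac{\eta}{\kappa_\pi}\,\rho_\pi\sum_{i\in\cI}e_i\,n_i(\pi),\qquad \pi=\pi_t .
\end{equation}
Fix any $T_0>0$ and define a clock by $T_{t+1}=T_t+\eta/\kappa_{\pi_t}$. Then $T_t$ is of order $t$.

\begin{lemma}\label{lem:order}
There are uniform $c,C>0$ with $c\le\liminf_t T_tE_t\le\limsup_t T_tE_t\le C$. Moreover, Theorem~\ref{thm:biased}(i) holds.
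\end{lemma}
\begin{proof}
Let $\lambda_i=e_i/E$ and $u=-\nabla_\theta\log E=\sum_i\lambda_in_i$. Since $\nabla\lambda_i=\lambda_i(u-n_i)$, the Hessian of $\log E$ is bounded. The step \eqref{eq:step} equals $(\eta/\kappa_{\pi_t})E_t\rho_{\pi_t}u_t=O(E_t)$. Expanding $\log E$ and exponentiating, we get
\begin{equation}\label{eq:recip}
\frac1{E_{t+1}}-\frac1{E_t}=\frac{\eta}{\kappa_{\pi_t}}\bigl(\langle u_t,\rho_{\pi_t}u_t\rangle+O(E_t)\bigr).
\end{equation}
By \eqref{eq:n} and \eqref{eq:K}, the inner product has a uniform upper bound.

For a lower bound, note that $\pi(a|s)=O(E)$ on $\cI$, so $u_i=-\lambda_i+O(E)$ for $i\in\cI$. Let $s\in\cS_+$ and $\lambda_s=\sum_a\lambda_{s,a}$. In block $s$, the $m_s$ suboptimal entries of $u$ sum to $-\lambda_s+O(E)$, and the others sum to $\lambda_s+O(E)$. The squared norm of the block is therefore at least $\lambda_s^2/\chi_s-O(E)$, where $\chi_s=m_s(|\cA|-m_s)/|\cA|$. Since $\sum_s\lambda_s=1$, the Cauchy--Schwarz inequality gives
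\[
\langle u,\rho_\pi u\rangle\ge\Bigl(\sum_{s\in\cS_+}\chi_s/\rho_\pi(s)\Bigr)^{-1}-O(E).
\]
Sum \eqref{eq:recip} over $t$. Both claims follow, because $E_t\to0$ and hence $\operatorname{dist}(\pi_t,\Pi^*)\to0$.
\end{proof}

\subsection{The limiting equation}
Given a softmax policy $\pi$ and $T>0$, let $p\in\Pi^*$ be $\pi$ conditioned on the optimal actions at each state. Put
\begin{equation}\label{eq:xi}
\xi_{s,a}=T\,\delta_{s,a}\,\mu_{p,\gamma}(s)\,\pi(a|s),\qquad (s,a)\in\cI .
\end{equation}
Write $X=(\xi,p)\in\cX:=(0,\infty)^{\cI}\times\Pi^*$, and let $X_t$ correspond to $(\pi_t,T_t)$. Derivatives and Lebesgue measure on $\cX$ refer to its affine hull. Since $\pi_t-p_t\to0$, Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:TE}
T_tE_t=\sum_i\xi_{t,i}+o(1).
\end{equation}
Let $U(X)=\rho_p\sum_i\xi_in_i(p)$, and let $F$ be the vector field
\begin{equation}\label{eq:ode}
\dot\xi_i=\xi_i\bigl(1-\langle n_i(p),U\rangle\bigr),\qquad
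\dot p(b|s)=p(b|s)\Bigl(U_{s,b}-\sum_{b'}p(b'|s)U_{s,b'}\Bigr).
\end{equation}
This field is smooth in $(X,\gamma)\in\cX\times[0,1]$. It does not depend on $\eta$, and it depends on the rewards only through $\cI$.

\begin{lemma}\label{lem:ode}
With $h_t=\eta/(\kappa_{\pi_t}T_t)$, we have $X_{t+1}=X_t+h_tF(X_t,1/T_t)$, where $F(X,\varepsilon)$ is smooth near $\cX\times\{0\}$ and $F(X,0)=F(X)$. Moreover, $\theta_{t+1}-\theta_t=h_t(U(X_t)+o(1))$.
\end{lemma}
\begin{proof}
Put $\varepsilon=1/T$. By \eqref{eq:xi}, $\pi$ is a smooth function of $(X,\varepsilon)$ that equals $p$ at $\varepsilon=0$. With $h=\eta\varepsilon/\kappa_\pi$, the step \eqref{eq:step} is
\[
\Delta=h\,\rho_\pi\sum_{i=(s,a)\in\cI}\xi_i\,\frac{\nu_\pi(s)}{\nu_p(s)}\,n_i(\pi).
\]
This proves the last claim, since $\xi_t$ is bounded. The next point is given by $p^+(b|s)\propto p(b|s)e^{\Delta_{s,b}}$ and
\[
\xi^+_{s,a}=\xi_{s,a}(1+h)\,\frac{\nu_{p^+}(s)}{\nu_p(s)}\,\frac{e^{\Delta_{s,a}}}{\sum_b\pi(b|s)e^{\Delta_{s,b}}}.
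\]
So $X^+-X$ is smooth in $(X,\varepsilon)$ and vanishes at $\varepsilon=0$, and $(X^+-X)/h$ is smooth. First-order expansion shows that its value at $\varepsilon=0$ is \eqref{eq:ode}.
\end{proof}

The next lemma shows that every suboptimal pair keeps a share of the error.

\begin{lemma}[Persistence]\label{lem:persist}
There are uniform $c_0,C_0>0$ such that $X_t\in\mathcal K:=[c_0,C_0]^{\cI}\times\Pi^*$ for all large $t$.
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:TE} and Lemma~\ref{lem:order}. For the lower bound, interpolate $\theta_t$ linearly in $\tau=\log T$, and define $X(\tau)$ from $(\pi_{\theta(\tau)},e^\tau)$. Since $\log T_{t+1}-\log T_t=\log(1+h_t)$, Lemma~\ref{lem:ode} gives $\dot\theta=U(X(\tau))+o(1)$ almost everywhere. By \eqref{eq:n} and \eqref{eq:K}, there is a uniform $C_1$ such that, for large $\tau$,
\begin{equation}\label{eq:U}
U_{s,a}=-\rho_p(s)\xi_{s,a}\ \text{ on }\cI,\qquad |U_{s,b}|\le C_1p(b|s)\ \text{ for }b\in\cA^*(s).
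\end{equation}
Fix $s\in\cS_+$. Put $\xi_s=\sum_a\xi_{s,a}$, $M=\max_{b\in\cA^*(s)}\theta_{s,b}$ and $\epsilon=1/(8K)$. Suppose that $\xi_s\le\epsilon$ on $[\tau_0,\tau_1]$, with $\tau_0$ large, and let
\[
Y(\tau)=\sum_{b\in\cA^*(s)}\bigl(\theta_{s,b}(\tau)-M(\tau_0)\bigr)_+ .
\]
If $Y>0$, then $M\ge M(\tau_0)+Y/|\cA|$. Every optimal action that does not contribute to $Y$ then has $p(b|s)\le e^{-Y/|\cA|}$. Because the block of $\dot\theta$ sums to zero, $\dot Y$ is minus the total velocity of these actions and the suboptimal ones. Hence, almost everywhere on $\{Y>0\}$,
\[
\dot Y\le K\epsilon+C_1|\cA|e^{-Y/|\cA|}+o(1).
\]
Choose a uniform $N>0$ with $C_1|\cA|e^{-N/|\cA|}\le1/8$. Then $\dot Y\le1/4+o(1)$ whenever $Y\ge N$, and so
\[
M(\tau_1)-M(\tau_0)\le Y(\tau_1)\le N+\bigl(\tfrac14+o(1)\bigr)(\tau_1-\tau_0).
\]
By \eqref{eq:xi},
\[
\log\xi_{s,a}=\tau+\theta_{s,a}-M+\log\bigl(\delta_{s,a}\mu_{p,\gamma}(s)\bigr)+\log\max_{b\in\cA^*(s)}\pi(b|s).
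\]
The last maximum lies in $[1/(2|\cA|),1]$ for large $\tau$, and $\dot\theta_{s,a}\ge-1/8-o(1)$ on the interval. With $N'=N+\log(2K|\cA|)$, we obtain
\[
\xi_s(\tau_1)\ge\xi_s(\tau_0)\,e^{(\tau_1-\tau_0)/2-N'} .
\]
Thus $\xi_s$ cannot stay below $\epsilon$ forever. Once it is at least $\epsilon$ at a late time, it never falls below $\epsilon e^{-N'}$.

Finally, let $\ell=\max_{a,a'}\log(\xi_{s,a}/\xi_{s,a'})$. Each of these logarithms is $\theta_{s,a}-\theta_{s,a'}$ plus a constant. By \eqref{eq:U}, almost everywhere,
\[
\dot\ell\le-\frac{\epsilon e^{-N'}}{K|\cA|}(1-e^{-\ell})+o(1).
\]
Hence $\ell\to0$, and $\liminf\xi_{s,a}\ge\epsilon e^{-N'}/|\cA|$ for every suboptimal $a$.
\end{proof}

\subsection{The equation with a frozen ratio}
For a positive vector $\bar\rho\in\mathbb R^{\cS}$, the \emph{frozen} field $F^{\bar\rho}$ is \eqref{eq:ode} with $\rho_p$ replaced by $\bar\rho$ in $U$. In this subsection $\gamma\in[0,1]$.

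A \emph{pattern} $\cB$ is a choice of nonempty sets $\cB_s\subset\cA^*(s)$, $s\in\cS$. Its \emph{face} $\cX_\cB$ consists of the points with $\operatorname{supp}p(\cdot|s)=\cB_s$ for all $s$. Faces are invariant under \eqref{eq:ode}. With $r_s=|\cB_s|$, define
\[
v_{s,a}=\begin{cases}-r_s/(r_s+m_s),&(s,a)\in\cI,\\ m_s/(r_s+m_s),&a\in\cB_s,\\0,&\text{otherwise,}\end{cases}
\qquad\quad
\bar\xi_{s,a}=\frac{r_s}{(r_s+m_s)\bar\rho(s)}\quad\text{on }\cI .
\]
Each block of $v$ sums to zero. With $q(s,b)=\nu_p(s)p(b|s)$, put
\begin{equation}\label{eq:G}
G(X)=\sum_{i\in\cI}\bigl(\xi_i-\bar\xi_i\log\xi_i\bigr)+\sum_{s\in\cS_+}\sum_{b\in\cB_s}\frac{v_{s,b}}{\bar\rho(s)}\log q(s,b).
\end{equation}
Note that $v$, $\bar\xi$ and $G$ depend only on the \emph{restricted pattern} $(\cB_s)_{s\in\cS_+}$.

\begin{lemma}[Gradient structure on a face]\label{lem:face}
Consider $F^{\bar\rho}$ on $\cX_\cB$.
\begin{enumerate}
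\item[(a)] The equilibria are exactly the points where $U=v$. Along all other orbits, $G$ strictly decreases.
\item[(b)] All equilibria in $\cX_\cB$ have $\xi=\bar\xi$ and share the same $q(s,\cdot)$ for $s\in\cS_+$.
\item[(c)] If $\cS_+=\cS$, the Jacobian on $\cX$ at such an equilibrium has real nonzero eigenvalues, of which $\sum_s(r_s-1)$ are positive.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal Y$ be the space of vectors $y$ supported on $\cI\cup\{(s,b):b\in\cB_s\}$ whose blocks sum to zero. Put $Z_s=\sum_{b\in\cB_s}e^{y_{s,b}}$. The formulas
\[
p(b|s)=e^{y_{s,b}}/Z_s\quad(b\in\cB_s),\qquad \xi_{s,a}=\nu_p(s)\,e^{y_{s,a}}/Z_s\quad((s,a)\in\cI)
\]
define a diffeomorphism from $\mathcal Y$ onto $\cX_\cB$, and $\nabla_y\log\xi_i=-n_i(p)\in\mathcal Y$. Moving $y$ with velocity $-v$ leaves $p$ fixed and raises every $\log\xi_i$ at unit speed. In these coordinates, therefore, \eqref{eq:ode} is $\dot y=U-v$.

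In \eqref{eq:G}, the terms $\log(\nu_p(s)/Z_s)$ cancel because the blocks of $v$ sum to zero. Hence $G=\sum_i\xi_i+\langle\bar\rho^{-1}v,y\rangle$, and
\begin{equation}\label{eq:gradflow}
\dot y=U-v=-\bar\rho\,\nabla_yG .
\end{equation}
This proves (a), and shows that the equilibria are the critical points of $G$ on the face.

By Lemma~\ref{lem:reg}, $(\xi,q)$ are also coordinates on the face, and $q$ ranges over a relatively open convex set. The first sum in \eqref{eq:G} has the unique critical point $\bar\xi$. The second is concave in $q$, so its critical points are its maximizers. It is strictly concave in the coordinates $q(s,b)$ with $s\in\cS_+$, so all maximizers agree in those coordinates. This proves (b).

If $\cS_+=\cS$, the Hessian of $G$ is positive definite in $\xi$ and negative definite in $q$, and the range of $q$ has dimension $\sum_s(r_s-1)$. The linearization of \eqref{eq:gradflow} is similar to $-\bar\rho^{1/2}(\nabla_y^2G)\bar\rho^{1/2}$. By Sylvester's law of inertia, its eigenvalues are as claimed. For $b\in\cA^*(s)\setminus\cB_s$, the linearization of \eqref{eq:ode} at a point with $U=v$ is
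\[
\dot p(b|s)=-\frac{m_s}{r_s+m_s}\,p(b|s).
\]
So the full Jacobian is block triangular, and its remaining eigenvalues are negative.
\end{proof}

\begin{lemma}[ICT sets of the frozen field]\label{lem:frozen}
Every ICT set $\Omega\subset\cX$ of $F^{\bar\rho}$ consists of equilibria. On $\Omega$, the distributions $p(\cdot|s)$, $s\in\cS_+$, are constant, and $\xi=\bar\xi$ for their restricted pattern.
\end{lemma}
\begin{proof}
Among the restricted patterns of points of $\Omega$, choose one that is maximal under inclusion, and let $G$ be its function \eqref{eq:G}. Then $W=e^G$ extends continuously to $\cX$. It vanishes exactly where $p(b|s)=0$ for some $s\in\cS_+$ and $b\in\cB_s$. By maximality, the points of $\Omega$ with $W>0$ are exactly those with the chosen restricted pattern.

Let $\Omega_0$ consist of the equilibria in $\Omega$ and the zeros of $W$ in $\Omega$. It is compact and invariant. By Lemma~\ref{lem:face}(a), $W$ strictly decreases outside $\Omega_0$. There are finitely many faces, so $W(\Omega_0)$ is finite by Lemma~\ref{lem:face}(b). Lemma~\ref{lem:ict}(b) now shows that $\Omega=\Omega_0$ and that $W$ is constant. The constant is positive, because the chosen pattern occurs in $\Omega$.

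Thus all points of $\Omega$ are equilibria with the chosen restricted pattern, and $\xi=\bar\xi$. The vector $(q(s,\cdot))_{s\in\cS_+}$ takes finitely many values on the connected set $\Omega$, so it is constant.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:biased}}
Theorem~\ref{thm:biased}(i) was proved in Lemma~\ref{lem:order}. In the remaining cases $\rho_{\pi_t}\to\bar\rho$, where $\bar\rho=\mathbf 1$ for the exact update and $\bar\rho=1/\Lambda$ for the biased update. Since $\pi_t-p_t\to0$, Lemmas~\ref{lem:ode} and~\ref{lem:persist} give
\[
X_{t+1}-X_t=h_t\bigl(F^{\bar\rho}(X_t)+o(1)\bigr).
\]
By Lemma~\ref{lem:ict}(a), the limit set of $(X_t)$ is ICT for $F^{\bar\rho}$. By Lemma~\ref{lem:frozen}, $\pi_t(\cdot|s)$ converges for $s\in\cS_+$, and $\xi_t\to\bar\xi$. Now \eqref{eq:TE} yields
\begin{equation}\label{eq:limitTE}
T_tE_t\longrightarrow\sum_{s\in\cS_+}\frac{r_sm_s}{(r_s+m_s)\bar\rho(s)} .
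\end{equation}
It remains to express $T_t$ through $t$. All limit points are equilibria, so $X_{t+1}-X_t=o(1/t)$. The sequence $a_t=\eta/\kappa_{p_t}$ therefore satisfies
\[
a_t-\frac1t\sum_{k<t}a_k=\frac1t\sum_{k<t}(k+1)(a_{k+1}-a_k)\longrightarrow0 .
\]
Since $a_t-\eta/\kappa_{\pi_t}\to0$, we get $T_t=(\eta t/\kappa_{\pi_t})(1+o(1))$. Together with \eqref{eq:limitTE}, this proves \eqref{eq:exact} and \eqref{eq:biased}. \qed

\section{Proofs for Section~\ref{sec:generic}}\label{app:generic}
Call an equilibrium of $F$ \emph{unstable} if its Jacobian has an eigenvalue with positive real part.

\begin{lemma}[Avoidance of unstable equilibria]\label{lem:unstable}
For either update and any $\eta>0$, the set of $\theta_0$ for which $X_t$ converges to an unstable equilibrium of $F$ is Lebesgue null. This does not require $\cS_+=\cS$.
\end{lemma}
\begin{proof}
For $t\ge1$ put $c_t=T_t/t$ and $\hat X_t=(X_t,c_t)$. We have $c_{t+1}-c_t=(\eta/\kappa_{\pi_t}-c_t)/(t+1)$. By Lemma~\ref{lem:ode},
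\begin{equation}\label{eq:aug}
\hat X_{t+1}=\hat X_t+\frac1t\hat F(\hat X_t,1/t),\qquad
\hat F((X,c),0)=\Bigl(\frac{\eta}{\kappa_pc}F(X),\ \frac\eta{\kappa_p}-c\Bigr),
\end{equation}
with $\hat F$ smooth. If $X_t$ tends to an unstable equilibrium $X^*$, then $\hat X_t\to\hat X^*=(X^*,\eta/\kappa_{p^*})$. The Jacobian $\mathsf D$ of $\hat F(\cdot,0)$ at $\hat X^*$ is block triangular, with diagonal blocks $DF(X^*)$ and $-1$.

Choose $a>0$ smaller than the largest real part of an eigenvalue of $\mathsf D$ and different from all these real parts. Let $\mathsf H$ be given by Lemma~\ref{lem:ict}(d) for $\mathsf D-aI$, and pick $e$ with $e^\top\mathsf He>0$. There are a closed ball around $\hat X^*$ and a time $t_0$ such that the difference $\Delta_t$ of any two solutions of \eqref{eq:aug} in the ball satisfies
\[
\Delta_{t+1}^\top\mathsf H\Delta_{t+1}\ge(1+2a/t)\,\Delta_t^\top\mathsf H\Delta_t,\qquad t\ge t_0 .
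\]
For $t\ge t_0$, let $\mathcal N_t$ be the closed set of points whose solution, started at time $t$, stays in the ball forever. Since $\prod_t(1+2a/t)=\infty$, each line parallel to $e$ meets $\mathcal N_t$ at most once. So $\mathcal N_t$ is null. The interiors of countably many such balls cover all the points $\hat X^*$. Hence convergence to an unstable equilibrium forces $\hat X_t$, for some $t$, into one of countably many null sets.

It remains to pull these sets back. The map $\theta_0\mapsto\theta_t$ is analytic and differs from the identity by a bounded map. It is onto by Brouwer's theorem, so its Jacobian determinant is not identically zero by Sard's theorem. Being analytic, the determinant is nonzero almost everywhere. The map $(\theta_0,T_0)\mapsto(\theta_t,T_t)$ has the same determinant. The map $(\theta_t,T_t)\mapsto\hat X_t$ is a submersion, since softmax is a submersion and $(\pi,T)\mapsto(X,T/t)$ has a smooth inverse. So the exceptional pairs $(\theta_0,T_0)$ form a null set. Changing $T_0$ multiplies $\xi_t$ by $1+o(1)$, so being exceptional does not depend on $T_0$. Fubini's theorem finishes the proof.
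\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For the exact update, $F$ is the frozen field with $\bar\rho=\mathbf 1$. Part (i) is Theorem~\ref{thm:exact}, whose proof also shows that $X_t$ converges. Part (ii) follows from Lemmas~\ref{lem:face}(c) and~\ref{lem:unstable}.

For the biased update, write $F_\gamma$ for the field \eqref{eq:ode}. It suffices to find a uniform $\gamma_0<1$ such that the following holds for $\gamma\in[\gamma_0,1)$ and every $\cI$ with $\cS_+=\cS$:
\begin{quote}
$(*)$ Every ICT set of $F_\gamma$ in $\mathcal K$ is a single equilibrium, which has deterministic $p$ or is unstable.
\end{quote}
Indeed, $(*)$ and Lemmas~\ref{lem:ict}(a), \ref{lem:ode} and~\ref{lem:persist} show that $X_t$ converges. Then Theorem~\ref{thm:biased}(ii) gives (i), and Lemma~\ref{lem:unstable} gives (ii).

Suppose that $(*)$ fails for sets $\Omega_n$ along $\gamma_n\to1$. Recall that $\mathcal K$ does not depend on $\gamma$. Passing to a subsequence, we may assume that $\cI$ is fixed and that $\Omega_n\to\Omega$ in Hausdorff distance. By Lemma~\ref{lem:reg}, $F_{\gamma_n}\to F_1$ in $C^1$ near $\mathcal K$, and $F_1$ is frozen with $\bar\rho=\mathbf 1$. By Lemmas~\ref{lem:ict}(c), \ref{lem:frozen} and~\ref{lem:face}(c), $\Omega$ is a single hyperbolic equilibrium $X^*$ of $F_1$.

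Take $\mathsf H$ from Lemma~\ref{lem:ict}(d) for $DF_1(X^*)$. For large $n$, any two orbits in $\Omega_n$ satisfy
\[
\frac{d}{d\tau}\,(X-\tilde X)^\top\mathsf H(X-\tilde X)\ge c'|X-\tilde X|^2
\]
with $c'>0$. The derivative vanishes at the maximum and at the minimum of this quadratic form on the compact invariant set $\Omega_n\times\Omega_n$. Both extrema are therefore zero, so the form vanishes identically there. The inequality then shows that $\Omega_n$ is a single equilibrium $X_n=(\xi_n,p_n)$.

We may assume that all $X_n$ have the same pattern $\cB$. Since $(*)$ fails, some $r_s\ge2$ and $X_n$ is not unstable. The point $X_n$ is also an equilibrium of the field frozen at $\bar\rho=\rho_{p_n}$. So $U=v$ at $X_n$ by Lemma~\ref{lem:face}(a), and in the limit $U=v$ at $X^*$. For $b\in\cB_s$ we have $v_{s,b}>0$, so \eqref{eq:n} forces $p^*(b|s)>0$. Thus $X^*$ has pattern $\cB$, and it is unstable by Lemma~\ref{lem:face}(c). By continuity of eigenvalues, $X_n$ is unstable for large $n$, a contradiction.
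\end{proof}

\section{Proof for Section~\ref{sec:cycle}}\label{app:cycle}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\textbf{Step 1: occupancies.} Put $x_j=\pi(+1|\mathsf c_j)-\pi(-1|\mathsf c_j)$, $g_{k,\sigma}=\pi(-1|\mathsf b_{k,\sigma})$ and
\[
\alpha=(1+\gamma)(1+\gamma/4),\qquad \beta=\frac{1-\gamma}{20},\qquad \omega=\frac{\gamma(1-\gamma)}{80}.
\]
In the episodic MDP, \eqref{eq:MN} gives
\[
\mu_{\pi,\gamma}(\mathsf c_j)=\frac1{10},\qquad
\mu_{\pi,\gamma}(\mathsf r_{k,\sigma})=\frac1{10}+\frac{\gamma(2+\sigma(\mathsf Nx)_k)}{80},\qquad
\mu_{\pi,\gamma}(\mathsf b_{k,\sigma})=\frac{\alpha}{10}+\sigma\omega(\mathsf Sx)_k .
\]
In the continuing MDP, summing over restarts multiplies these by the constant $(1-2\gamma\alpha/5)^{-1}$. In both cases $\kappa_\pi$ is a constant $\kappa$, and
\[
d_\pi(\mathsf c_j)=\frac1{17},\qquad d_\pi(\mathsf b_{k,\sigma})=\frac5{34}(1+\sigma\beta x_k).
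\]
The four cost states have $r_s=m_s=1$, so (i) follows from Theorem~\ref{thm:exact}.

\textbf{Step 2: the limiting equation.} Consider the biased update. The policy at the relay states never changes. Replace the coordinate $\xi_{k,\sigma}$ of the cost state $\mathsf b_{k,\sigma}$ by
\[
\zeta_{k,\sigma}=\frac{17\,d_{p,\gamma}(\mathsf b_{k,\sigma})}{5\,\xi_{k,\sigma}}=\frac{17}{5\kappa T g_{k,\sigma}} .
\]
Direct substitution gives
\[
U_{\mathsf b_{k,\sigma},\pm1}=\pm\frac{1+\sigma\beta x_k}{2\zeta_{k,\sigma}},\qquad
U_{\mathsf c_j,\pm1}=\mp\omega(1-x_j^2)\sum_{k,\sigma}\frac{\sigma\mathsf S_{kj}}{\zeta_{k,\sigma}},
\]
and \eqref{eq:ode} becomes
\[
\dot\zeta_{k,\sigma}=1+\sigma\beta x_k-\zeta_{k,\sigma},\qquad
\dot x_j=-\omega(1-x_j^2)^2\sum_{k,\sigma}\frac{\sigma\mathsf S_{kj}}{\zeta_{k,\sigma}} .
\]
Let $\Omega$ be the limit set of $(X_t)$. By Lemmas~\ref{lem:ict}(a), \ref{lem:ode} and~\ref{lem:persist}, it is compact, connected and invariant. Its orbits are bounded in both time directions, so $\zeta_{k,+}+\zeta_{k,-}=2$ on $\Omega$. Write $\zeta_{k,\sigma}=1+\sigma\beta z_k$ there. Then
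\begin{equation}\label{eq:cycle}
\dot x_1=a(x_1)\varphi(z_2),\qquad \dot x_2=-a(x_2)\varphi(z_1),\qquad \dot z_k=x_k-z_k,
\end{equation}
where $a(x)=\omega(1-x^2)^2$ and $\varphi(z)=2\beta z/(1-\beta^2z^2)$. Boundedness also gives $|z_k|\le1$ on $\Omega$.

The eigenvalues of \eqref{eq:cycle} at the origin solve $\lambda(\lambda+1)=\pm2\mathrm i\beta\omega$. One has positive real part, because $\operatorname{Re}\sqrt{1+8\mathrm i\beta\omega}>1$. By Lemma~\ref{lem:unstable}, $\Omega$ is not reduced to the origin for almost every $\theta_0$. Fix such a $\theta_0$.

\textbf{Step 3: $\Omega$ contains a corner}, that is, a point with $x=z\in\{\pm1\}^2$. Suppose first that $|x_1|,|x_2|<1$ throughout $\Omega$. Put $u_k=x_k-z_k$ and
\[
\psi_k=\frac{\beta}{a(x_k)}\Bigl(\frac1{(1-\beta x_k)(1-\beta z_k)}+\frac1{(1+\beta x_k)(1+\beta z_k)}\Bigr)>0,
\]
so that $\varphi(x_k)-\varphi(z_k)=a(x_k)\psi_ku_k$. Define
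\[
L=\sum_{k=1}^2\Bigl(\int_0^{x_k}\frac{\varphi(r)}{a(r)}\,dr-\frac12\psi_ku_k^2\Bigr).
\]
By \eqref{eq:cycle}, $\sum_k\varphi(z_k)\dot x_k/a(x_k)=0$ and $\dot x_k=\dot u_k+u_k$. Therefore
\[
\dot L=\sum_k\Bigl(\psi_ku_k\dot x_k-\psi_ku_k\dot u_k-\frac12\dot\psi_ku_k^2\Bigr)
=\sum_k\Bigl(\psi_k-\frac12\dot\psi_k\Bigr)u_k^2 .
\]
Since $|\dot x_k|\le a(x_k)\le1$ and $|\dot z_k|\le2$, we have $|\dot\psi_k|/\psi_k\le3\beta/(1-\beta)+4\omega<1$. Hence $\dot L\ge\frac12\sum_k\psi_ku_k^2$.

If $L$ is constant on a piece of an orbit, then $u=0$ there. This gives $\dot z=0$, then $\dot x=0$, then $x=z=0$. Apply this to the forward orbit of a maximizer of $L$ on $\Omega$ and to the backward orbit of a minimizer. Both are the origin, so $L$ is constant on $\Omega$ and $\Omega$ is the origin, which we excluded.

So some orbit in $\Omega$ has $x_k\equiv\pm1$ for some $k$, and $z_k\equiv x_k$ by boundedness. For the other index $j$, we get $\dot x_j=\pm\varphi(1)a(x_j)$ with a fixed sign. Hence $x_j$ and $z_j$ tend to a common limit in $\{\pm1\}$, and the closed set $\Omega$ contains a corner.

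\textbf{Step 4: $\Omega$ contains a point with $z_1z_2=0$.} Otherwise, by connectedness, each $z_k$ has a constant sign $\sigma_k$ on $\Omega$, and the corner of Step~3 is $x=(\sigma_1,\sigma_2)$. For large $t$, the difference $g_{k,-}-g_{k,+}$ then has sign $\sigma_k$. In the discrete update, the increment of $x_j$ has the sign of $-\partial E/\partial x_j$, which is the sign of $\sum_k\mathsf S_{kj}(g_{k,-}-g_{k,+})$. So $x_1$ eventually moves in direction $\sigma_2$, and $x_2$ in direction $-\sigma_1$. A monotone sequence in $(-1,1)$ can accumulate at an endpoint only by moving toward it. Hence $\sigma_1=\sigma_2$ and $\sigma_2=-\sigma_1$, a contradiction.

\textbf{Step 5: the scaled error.} By \eqref{eq:TE} and $T_t/t\to\eta/\kappa$, the limit points of $tE_t$ are a fixed positive multiple of the values on $\Omega$ of
\[
\Psi=\sum_{k,\sigma}\frac{\alpha+10\sigma\omega(\mathsf Sx)_k}{\zeta_{k,\sigma}}
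=\sum_k\Bigl(\frac{2\alpha}{1-\beta^2z_k^2}-10\omega(\mathsf Sx)_k\,\varphi(z_k)\Bigr).
\]
At a corner, $\Psi=4\alpha/(1-\beta^2)$, because $x^\top\mathsf Sx=0$. Where $z_1z_2=0$, we have $\Psi\le2\alpha+(2\alpha+20\omega\beta)/(1-\beta^2)$. The first value exceeds the second bound by
\[
\frac{2\beta(\alpha\beta-10\omega)}{1-\beta^2}=\frac{2\beta^2(1-\gamma)(1-\gamma/4)}{1-\beta^2}>0 .
\]
By Steps 3 and 4, $tE_t$ has two distinct limit points. If $\pi_t$ converged, Theorem~\ref{thm:biased}(ii) would make $tE_t$ converge. So $\pi_t$ does not converge.
\end{proof}

\end{document}
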